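# Which Graphs Inherit the Stability of Their Concentrated Dynamics?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A large, tightly-connected network of random linear nodes responds to slow inputs like one system $\bar g(s)$, the harmonic expectation of its nodes. We ask which graphs also inherit the stability of $\bar g$. We answer this for undirected linearized power networks with unit inertias and bounded i.i.d. dampings that have positive mean but may be negative. A sequence of graphs is stable with overwhelming probability for every such law if and only if no oscillation of unit bandwidth keeps a non-vanishing share of its energy on $\log n$ nodes. The same condition characterizes $\mathcal H_\infty$ concentration around the homogeneous network built from $\bar g$.

The condition fails for all graphs with bounded weights. With a common edge weight $w$, it always fails on complete graphs. It holds exactly when $w\gg\log^4n$ on rings, $w\gg(\log\log n)^4$ on regular graphs of fixed degree at least three and large girth, and $w\gg1$ on hypercubes. If the negative dampings have a positive continuous density and $w$ exceeds a constant, then complete graphs, and rings and large-girth graphs far below their thresholds, are unstable with probability tending to one.

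## I. Introduction

Aggregate models are a basic tool in the analysis of large networks. In power systems, for example, a group of generators is routinely replaced by one equivalent machine. Min and Mallada [1] justified this for nodes with i.i.d. transfer functions $g_i(s)$. If the algebraic connectivity $\lambda_2$ grows polynomially in the size $n$, the transfer matrix approaches $\frac1n\bar g(s)\mathbf 1\mathbf 1^T$, where $\bar g=(\mathbb E g_i^{-1})^{-1}$. They called this *dynamics concentration*, and closed by asking whether stability of $\bar g$ can imply stability of the network.

Later work [2], [3] relaxes the connectivity requirement to $\lambda_2\to\infty$. It remains confined to compact sets of frequencies, and it either assumes stability or derives it from passivity of every node. Decentralized certificates [4] also constrain every node. Averaging is known to stabilize a fixed system under strong coupling [5] or fast rotation [6], and a string with small indefinite damping [7]. Random damping can even improve a stability margin [8]. On the other hand, field-theoretic calculations indicate that rare regions produce outlying eigenvalues in large non-Hermitian systems [9]. To our knowledge, it has not been asked which graphs let the well-damped nodes compensate for the others as $n$ grows.

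In this paper, we answer this question for the power network model of [1] with unit inertias. Tight coupling does not remove the oscillatory modes of this model. It moves them to high frequencies, and the outcome depends on whether they can stay on a small set of nodes.

Our results are as follows. Firstly, one deterministic condition on sets of $\log n$ nodes is necessary and sufficient for stability, with overwhelming probability, under all bounded damping laws of positive mean (Theorem 3.2). Secondly, under a density assumption, many small sets that confine an oscillation make an unstable pole likely, however large the mean damping is (Theorem 3.4). Finally, we find the exact order of the edge weight needed on several families (Section IV). It is not governed by $\lambda_2$: a ring can succeed with $\lambda_2\to0$, while a complete graph fails at every weight.

The main difficulty is to prove instability. The state matrix is not normal, so an approximate unstable mode need not be close to a true one. We use reciprocity to create a true pole by a complex perturbation, and potential theory to trade that perturbation for many real ones, with no loss in the dimension.

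Section II collects the tools and states the problem. Section III proves the general results, Section IV applies them, and Section V concludes. The lemmas are proved in the appendix.

*Notation:* We write $j=\sqrt{-1}$ and $[n]=\{1,\dots,n\}$. The norms $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_\infty$ are the Euclidean or spectral, Frobenius and maximum norms. $M_{RS}$ is the submatrix with rows $R$ and columns $S$. Vectors indexed by $S\subset[n]$ are extended by zero. We write $x_n\gg y_n$ if $x_n/y_n\to\infty$, and put $k_n=\lceil\log n\rceil$. An event holds *with overwhelming probability* if it fails with probability $O(n^{-c})$ for every $c>0$. Constants $C$ may change from line to line and never depend on $n$.

## II. Preliminaries

### A. Matrix inequalities and subharmonic functions

A continuous function on a domain of $\mathbb C^k$ is plurisubharmonic (plurisuperharmonic) if it is subharmonic (superharmonic) on every complex line. We use three classical facts.

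- *Vesentini's theorem* [13]. The logarithm of the spectral radius of an analytic matrix function is plurisubharmonic.
- *Two-constants theorem* [13]. Let $f$ be analytic on a bounded Jordan domain and continuous on its closure. If $|f|\le Me^{c}$ on a boundary arc and $|f|\le M$ on the remaining boundary, then $|f(t)|\le Me^{c\,h(t)}$, where $h(t)$ is the harmonic measure of the arc. For the curved side of the unit half-disc, $h(t)\le\frac4\pi|t|$.
- *Elsner's bound* [14, Ch. VIII]. For $m\times m$ matrices, each eigenvalue of $M$ is within $(\|M\|+\|M'\|)^{1-1/m}\|M-M'\|^{1/m}$ of an eigenvalue of $M'$.

The first lemma is a variant of Rudelson's inequality [10]. Its proof uses the method of operators acting on low-degree polynomials, for which see [11] and the references there.

**Lemma 2.1.** *Let $B\succeq0$ be $n\times n$, let $\beta^2=\max_{|S|\le k}\|(B^2)_{SS}\|$, and let $\xi_i$ be independent centered complex variables with $|\xi_i|\le1$. Then for $t>0$,*
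$$\mathbb P\big(\|B\,\mathrm{diag}\{\xi_i\}B\|\ge t\big)\le 2n\,(4\beta\|B\|/t)^{2k}.$$

The second is the known fact that the structured singular value of a reciprocal matrix equals its norm [12].

**Lemma 2.2.** *If $K=K^T\ne0$ is a complex matrix, there is a vector $z$ with all $|z_i|=1/\|K\|$ such that $I+\mathrm{diag}\{z_i\}K$ is singular.*

The third passes from complex to real perturbations.

**Lemma 2.3.** *Let $0<\epsilon\le\rho/12$ and $z\in\mathbb C^k$ with $\|z\|_\infty\le\epsilon$. There is a measure $\kappa_z$ on $(-\rho,\rho)^k$, with mass in $[1-6\epsilon/\rho,1]$ and density at most $\epsilon^{-k}$, such that*
$$\int\Psi\,d\kappa_z\le\Psi(z)$$
*for every continuous plurisuperharmonic $\Psi\ge0$ on $\{\zeta\in\mathbb C^k:\|\zeta\|_\infty<\rho\}$.*

### B. Problem statement

Let $L$ be the Laplacian of a deterministic, connected, undirected graph on $[n]$ with weights $w_{il}\ge0$. The nodes satisfy $g_i^{-1}(s)=s+h_i(s)$ with $h_i$ i.i.d., and we put $\bar h=\mathbb Eh_i$. The network and its homogeneous counterpart are
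$$T(s)=\big(\mathrm{diag}\{g_i^{-1}(s)\}+L/s\big)^{-1},\qquad \bar T(s)=\big(\bar g^{-1}(s)I+L/s\big)^{-1}.$$
The network is *stable* if $\|T\|_{\mathcal H_\infty}=\sup_{\mathrm{Re}\,s>0}\|T(s)\|$ is finite. It is *unstable* if $T$ has a pole in $\mathrm{Re}\,s>0$.

**Definition.** A law is *admissible* if the $h_i$ are analytic near $\{\mathrm{Re}\,s\ge0\}$ and, for some constants $b,\gamma>0$, satisfy $|h_i|,|h_i'|\le b$ and $\mathrm{Re}\,\bar h\ge\gamma$ on that half-plane. It is a *swing law* if $h_i=d_i$ is a real constant.

A bounded swing law is admissible exactly when $\bar g=1/(s+\mathbb Ed_i)$ is stable. The turbine model $h_i=d_i+r_i^{-1}/(\tau_is+1)$ of [1] is admissible if $d_i$, $r_i^{-1}\ge0$ and $\tau_i\ge0$ are bounded and $\mathbb Ed_i>0$. Laws do not depend on $n$.

If $\lambda_2\to\infty$, then $\bar T-\frac1n\bar g\mathbf 1\mathbf 1^T$ tends to zero on bounded frequency bands. For an admissible swing law, however, its $\mathcal H_\infty$ norm is $1/\mathbb Ed_i$ on every graph. We therefore compare $T$ with $\bar T$.

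Let $\Omega=L^{1/2}$, whose eigenvalues are the natural frequencies. Let $P_\omega$ be its spectral projector onto $[\omega,\omega+1]$, and define
$$\theta(S)=\max_{\omega\ge0}\|(P_\omega)_{SS}\|,\qquad \theta_k=\max_{|S|\le k}\theta(S).$$
Thus $\theta_k$ is the largest share of its squared norm that an oscillation of unit bandwidth can place on $k$ nodes.

For a damping vector $d\in\mathbb C^n$, put $D=\mathrm{diag}\{d_i\}$ and
$$T_d(s)=(sI+D+L/s)^{-1},\qquad \mathcal A_d=\begin{bmatrix}0&\Omega\\-\Omega&-D\end{bmatrix}.$$
Then $T_d=T_d^T$ is the lower right block of $(sI-\mathcal A_d)^{-1}$, and $\det(sI-\mathcal A_d)=s^n\det T_d^{-1}(s)$.

Let $\alpha(d)$ be the largest real part of an eigenvalue of $\mathcal A_d$. Instability means $\alpha(d)>0$. Vesentini's theorem, applied to $e^{\mathcal A_d}$, shows that $\alpha$ is plurisubharmonic. If $c\ge0$ and all $\mathrm{Re}\,d_i\ge-c$, the Hermitian part of $\mathcal A_d$ is at most $cI$, so
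$$\|e^{\tau\mathcal A_d}\|\le e^{c\tau}\quad(\tau\ge0),\qquad \alpha(d)\le c.\tag{1}$$
Finally, for $z\in\mathbb C^S$,
$$\det T_{d+z}^{-1}(s)=\det T_d^{-1}(s)\,\det\big(I+\mathrm{diag}\{z_i\}T_d(s)_{SS}\big).\tag{2}$$

*Remark.* Section III uses only that $L$ is real, symmetric and positive semidefinite. It therefore covers $g_i^{-1}=m_i(s+h_i)$ with deterministic inertias $M=\mathrm{diag}\{m_i\}$, after replacing $L$ by $M^{-1/2}LM^{-1/2}$ and $T$ by $M^{1/2}TM^{1/2}$.

## III. Stability and concentration over all frequencies

We first show that small $\theta_k$ gives concentration. We then prove the converse, and finish with a criterion for likely instability.

### A. Concentration in $\mathcal H_\infty$

**Theorem 3.1.** *For an admissible law there is $C=C(b,\gamma)$ such that, for every graph, every integer $k\ge1$ and every $0<\epsilon\le1$,*
$$\mathbb P\big(\|T-\bar T\|_{\mathcal H_\infty}>\epsilon\big)\le\frac{Cn^2}{\epsilon}\Big(\frac{C\theta_k}{\epsilon^2}\Big)^k.$$
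*Outside this event the network is stable.*

*Proof.* Put $\Delta=\mathrm{diag}\{h_i-\bar h\}$ and $F=\bar T\Delta\bar T$. On the right half-plane, $\|\bar T\|\le1/\gamma$ and $\|\Delta\|\le2b$. If $\|F\|_{\mathcal H_\infty}\le1/(4b)$, then $\|(\bar T\Delta)^2\|\le1/2$, and
$$T-\bar T=-(I+\bar T\Delta)^{-1}F=-(I-\bar T\Delta)\big(I-(\bar T\Delta)^2\big)^{-1}F$$
has norm at most $C\|F\|_{\mathcal H_\infty}$. It therefore suffices to show $\|F\|_{\mathcal H_\infty}\le2\delta$, where $\delta=\epsilon/C$. Since $F$ is bounded and analytic, we need only consider $s=j\omega$ with $\omega\neq0$.

Let $\nu_l$ be the eigenvalues of $\Omega$, and put $x_l=\omega-\nu_l^2/\omega$. The matrix $\bar T(j\omega)$ is normal, with eigenvalues $\psi_l=(\bar h(j\omega)+jx_l)^{-1}$, and
$$|\psi_l|^2\le\frac{C}{1+x_l^2},\qquad |x_l|\ge\big||\omega|-\nu_l\big|.$$
Hence $B=(\bar T^*\bar T)^{1/2}$ satisfies
$$B^2\preceq C\sum_{m=0}^\infty\frac{P_m}{1+(m-|\omega|)^2},$$
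so $\|(B^2)_{SS}\|\le C\theta(S)$. By normality, $\|F\|=\|B\Delta B\|$. Lemma 2.1 gives
$$\mathbb P\big(\|F(j\omega)\|\ge\delta\big)\le2n(C\theta_k/\delta^2)^k.\tag{3}$$

Since $\partial_\omega x_l\ge1$ and $|\partial_\omega\psi_l|\le|\psi_l|^2(b+\partial_\omega x_l)$, we have
$$\|\partial_\omega F(j\omega)\|\le C\sum_l\frac{\partial_\omega x_l}{1+x_l^2}.$$
The right side is deterministic and has integral at most $Cn$ over $\omega\ne0$. So there is a deterministic set of at most $Cn/\delta$ frequencies such that every value $F(j\omega)$ is within $\delta$ of the value at one of them. A union bound in (3) finishes the proof. ∎

### B. A necessary and sufficient condition

**Theorem 3.2.** *For a sequence of graphs with $n\to\infty$, the following are equivalent.*

1. *$\theta_{k_n}\to0$.*
2. *For every admissible law and every $\epsilon>0$, with overwhelming probability the network is stable and $\|T-\bar T\|_{\mathcal H_\infty}\le\epsilon$.*
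3. *For every bounded swing law with $\bar g$ stable, with overwhelming probability $T$ has no pole in $\mathrm{Re}\,s>0$.*

We say that such a sequence *inherits stability*.

*Proof.* Theorem 3.1 with $k=k_n$ shows that 1) implies 2). Clearly 2) implies 3).

Assume 3) and fix $\eta>0$. Choose a smooth function $0\le\phi\le1$, with compact support in an interval $(0,\tau_0)$, such that
$$\int_0^\infty(1-\phi(\tau))\,\tau e^{-\tau}d\tau\le\eta.$$
Write $\phi(\tau)=\int\hat\phi(\xi)e^{j\xi\tau}d\xi$ and put $M=24\|\hat\phi\|_{L^1}+1$. Choose $r\ge2$, and then $p\in(0,1)$, so that
$$Me^{2\tau_0}/\sqrt r\le\eta,\qquad 2r\sqrt p\,e^{2r\tau_0}\le1/2.$$
Let $d_i=1$ with probability $1-p$, and let $d_i$ be uniform on $[1-2r,1+2r]$ otherwise. This law has mean one.

Take $|S|\le k_n$ and $\omega\geq 0$ with $\|(P_\omega)_{SS}\|=\theta_{k_n}$. Put $s_0=1+j\omega$ and $K=T_{\mathbf 1}(s_0)_{SS}$.

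*Step 1: a gain bound independent of $|S|$ and $r$.* Call $d_{S^c}$ *good* if
$$\mathbb P(\text{unstable}\mid d_{S^c})<\frac1{4r}\Big(\frac p{96r}\Big)^{k_n}.\tag{4}$$
The right side is at least $n^{-C}$. By 3) and Markov's inequality, $d_{S^c}$ is good with probability tending to one.

Let $d_{S^c}$ be good, and set $d_S=(1+t)\mathbf 1$ with $t\in[-r,r]$. We claim that
$$\alpha(d)<1,\qquad \|T_d(s)_{SS}\|\le24\quad\text{on }\mathrm{Re}\,s=1.\tag{5}$$
Otherwise there is $z\in\mathbb C^S$ with $\|z\|_\infty\le1/24$ and $\alpha(d+z)\ge1$. Indeed, either $z=0$ works, or Lemma 2.2 and (2) supply $z$.

By (1), the function $\Psi(\zeta)=2r-\alpha(d+\zeta)$ is nonnegative for $\|\zeta\|_\infty<r$. Lemma 2.3, with $\epsilon=1/24$ and $\rho=r$, gives a measure of mass at least $1-1/(4r)$ such that
$$2r\,\kappa_z\{x:\alpha(d+x)\le0\}\le2r-1.$$
The set of destabilizing $x$ therefore has $\kappa_z$-measure at least $1/(4r)$, and Lebesgue measure at least $24^{-|S|}/(4r)$. The corresponding vectors $d_S+x$ lie in $[1-2r,1+2r]^S$, where the law dominates $(p/4r)^{|S|}$ times Lebesgue measure. This contradicts (4).

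*Step 2: removing the randomness outside $S$.* Choose unit vectors $u,u'$ with $|u^*K^2u'|=\|K^2\|$. Let $Y_d(\tau)$ be the impulse response of $(T_d)_{SS}$, and define
$$\Phi(d)=\int_0^\infty\phi(\tau)e^{-s_0\tau}u^*Y_d(\tau)u'\,d\tau,\qquad f(t)=\Phi(\mathbf 1+t\mathbf 1_S).$$
Under (5), $\Phi(d)=\int\hat\phi(\xi)\,u^*T_d(s_0-j\xi)_{SS}\,u'\,d\xi$, so $|\Phi(d)|\le M-1$.

Fix $t\in[-r,r]$ and put $d'=\mathbf 1+t\mathbf 1_S$. Let $d$ agree with $d'$ on $S$ and be random elsewhere. Duhamel's formula reads
$$e^{\tau\mathcal A_d}-e^{\tau\mathcal A_{d'}}=\int_0^\tau e^{(\tau-\sigma)\mathcal A_d}(\mathcal A_d-\mathcal A_{d'})e^{\sigma\mathcal A_{d'}}d\sigma.$$
For deterministic $y$ we have $\mathbb E\|(\mathcal A_d-\mathcal A_{d'})y\|\le2r\sqrt p\,\|y\|$. Together with (1), this gives
$$\mathbb E|\Phi(d)-f(t)|\le2r\sqrt p\,e^{2r\tau_0}\le1/2.$$
For large $n$, some good $d_{S^c}$ therefore has $|\Phi(d)-f(t)|\le1$. Hence $|f|\le M$ on $[-r,r]$.

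*Step 3: $f$ is nearly constant.* The function $f$ is entire. By (1), $|f|\le1$ on the imaginary axis and $|f|\le e^{r\tau_0}$ on $|t|\le r$.

Apply the two-constants theorem on each quarter of this disc. The map $t\mapsto t^2/r^2$ shows that the arc has harmonic measure at most $2/r$ at points with $|t|=\sqrt r$. So $|f|\le Me^{2\tau_0}$ on that circle, and Cauchy's estimate gives $|f'(0)|\le\eta$.

At $t=0$, the derivative $\partial_tY_{\mathbf 1+t\mathbf 1_S}(\tau)$ has norm at most $\tau$, and its Laplace transform at $s_0$ is $-K^2$. The choice of $\phi$ now gives $\|K^2\|\le2\eta$.

*Step 4: conclusion.* We have $T_{\mathbf 1}(s_0)=\psi(\Omega)$, where
$$\frac1{\psi(\nu)}=1+\frac{(s_0-j\nu)(s_0+j\nu)}{s_0}.$$
This has real part at least $2$ for all $\nu\ge0$, and modulus at most $3+\sqrt2$ on $[\omega,\omega+1]$. The Hermitian part of $K$ is therefore at least $(P_\omega)_{SS}/10$.

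In particular, for $c>0$ both $(I+cK)^{-1}$ and $cK(I+cK)^{-1}$ are contractions. From
$$K=K(I+cK)^{-1}+cK^2(I+cK)^{-1}$$
we get $\|K\|\le1/c+2c\eta$. Optimizing $c$ gives $\theta_{k_n}\le10\|K\|\le20\sqrt{2\eta}$ for large $n$. Since $\eta$ was arbitrary, 1) holds. ∎

### C. Instability with high probability

The converse above uses a specially chosen law and rules out only overwhelming probability. We now give a condition under which a given law is likely to produce instability.

**Definition.** A set $S$ is an *$\epsilon$-trap* of frequency $\omega>0$ if it supports a real unit vector $v$ with $\|(L-\omega^2I)v\|\le\epsilon\omega$. For $a>0$, a swing law is *$a$-indefinite* if it is supported in some interval $[-a,b]$ and has a positive continuous density on $(-a,0)$.

For example, the uniform law on $[-1,100]$ is $1$-indefinite.

For a trap, $\|(\Omega-\omega I)v\|\le\epsilon$, because $\Omega+\omega I\succeq\omega I$. So at least three quarters of the spectral mass of $v$ lies within $2\epsilon$ of $\omega$. Covering this range by at most $4\epsilon+1$ unit intervals gives
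$$\theta(S)\ge\frac3{16\epsilon+4}.\tag{6}$$

The next lemma treats one trap, in the normalization $a=2$.

**Lemma 3.3.** *Let $0<\rho\le1/160$, and let $S$ be a $(\rho/2)$-trap of frequency $\omega\ge2$ with $|S|\le k$. Let $\mathcal D$ be the set of $d\in[-2,\infty)^n$ that equal $-2+2\rho$ on $S$. Put*
$$s_S=1+\rho+j\sqrt{\omega^2-1},\qquad K(d)=T_d(s_S)_{SS}.$$

1. *For $d\in\mathcal D$, $\|T_d(s_S)\|\le1/\rho$.*
2. *For each $\tilde d\in\mathcal D$ there is a probability measure $\kappa$ on $[-\rho,\rho]^S$, with density at most $(24/\rho)^{|S|}$, such that*
$$\kappa\{x:\alpha(d+x)\le0\}\le C_1\rho$$
*for all $d\in\mathcal D$ with $\|K(d)-K(\tilde d)\|\le8^{-k}$. The constant $C_1$ is absolute.*

The destabilizing measure $\kappa$ depends on the rest of the network. The tolerance $8^{-k}$ nevertheless lets us treat many traps independently.

**Theorem 3.4.** *There is an absolute constant $C_0$ with the following property. For every $a$-indefinite law and every $\epsilon>0$, there is $C$ such that*
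$$\mathbb P(\text{unstable})\ge1-C_0\,\epsilon/a$$
*on every graph that, for some $k\ge1$, contains at least $e^{Ck}$ disjoint $\epsilon$-traps of size at most $k$ and frequency at least $a$.*

*Proof.* Rescale time so that $a=2$. The traps become $(\rho/2)$-traps with $\rho=4\epsilon/a$. Taking $C_0\ge640$, we may assume $\rho\le1/160$.

Let $c>0$ be the minimum of the density on $[-2+\rho,-2+3\rho]$. Put $Q=\max\{1,24/(c\rho)\}$ and $M=\lceil Q^k/\rho^2\rceil$. Denote the traps by $S_1,\dots,S_N$. If $C$ is large, then $N\ge M$.

Draw an i.i.d. damping vector $\tilde d$ and, independently, a uniform $M$-element subset $J\subset[N]$. Let $\tilde d^{\,l}$ be $\tilde d$ with its entries on $S_l$ replaced by $-2+2\rho$. For $l\in J$, put
$$R_l=\bigcup_{m\in J\setminus\{l\}}S_m,\qquad X_l=\|T_{\tilde d^{\,l}}(s_{S_l})_{R_lS_l}\|_F.$$
By Lemma 3.3, the columns indexed by $S_l$ have total squared norm at most $k/\rho^2$. Given $l\in J$, each other trap is selected with probability at most $M/N$. Hence
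$$\mathbb E\sum_{l\in J}X_l^2\le\frac{M^2k}{N\rho^2}.$$
For large $C$, Markov's inequality shows that with probability at least $1-\rho$,
$$(b+2)X_l/\rho\le8^{-k}\quad\text{for all }l\in J.\tag{7}$$

Condition on a pair $(\tilde d,J)$ satisfying (7). Suppose that $d\in[-2,b]^n$ differs from $\tilde d^{\,l}$ only on $R_l$. The identity $T_d-T_{\tilde d^{\,l}}=-T_d(D-\tilde D^l)T_{\tilde d^{\,l}}$ and (7) then give $\|K(d)-K(\tilde d^{\,l})\|\le8^{-k}$ for the trap $S_l$. So a single measure $\kappa^l$ from Lemma 3.3 serves for all values of the dampings on $R_l$.

Now resample the dampings on $\bigcup_{l\in J}S_l$. Unconditionally, the resulting vector $d$ is again i.i.d. Let $\mathcal E=\{\alpha(d)\le0\}$.

Shift $\kappa^l$ by $(-2+2\rho)\mathbf 1$, and let $\varphi_l(d_{S_l})\le Q^k$ be its density with respect to the law of $d_{S_l}$. Conditionally on $(\tilde d,J)$, the $\varphi_l$ are independent, have mean one, and satisfy $\mathbb E[\varphi_l1_{\mathcal E}]\le C_1\rho$. Their average $\bar\varphi$ has variance at most $Q^k/M\le\rho^2$. Therefore, still conditionally,
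$$\mathbb P(\mathcal E)\le\mathbb E[\bar\varphi1_{\mathcal E}]+\mathbb E|\bar\varphi-1|\le(C_1+1)\rho.$$
Removing the conditioning gives $\mathbb P(\mathcal E)\le(C_1+2)\rho$. ∎

## IV. Application to specific networks

### A. Tightly-connected networks

Adding edges of bounded weight can produce low-frequency concentration [1]. It never makes a sequence inherit stability.

**Corollary 4.1.**

1. *If all weights are at most a constant $w$, the sequence does not inherit stability. If also $\lambda_2\to\infty$, then $\liminf\mathbb P(\text{unstable})\ge1-C_0\sqrt w/a$ for every $a$-indefinite law.*
2. *Complete graphs with any common weight $w_n$ do not inherit stability. If $nw_n\ge a^2$, then $\mathbb P(\text{unstable})\to1$ for every $a$-indefinite law.*
3. *The same limit holds on the unit-weight ring in which each node is joined to its $m$ nearest neighbors on each side, provided $m\to\infty$ and $2m+2\le n$.*

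*Proof.* For 1), we have $\|(L-L_{ii}I)e_i\|^2=\sum_lw_{il}^2\le wL_{ii}$. So each node is a $\sqrt w$-trap of frequency $\sqrt{L_{ii}}$. Moreover, $L_{ii}\ge(1-1/n)\lambda_2$.

For 2) and 3), take $v=(e_{2i-1}-e_{2i})/\sqrt2$ for $i\le n/2$. In 2), $Lv=nw_nv$. In 3), $\|(L-(2m+1)I)v\|=1$. Now apply (6) and Theorem 3.4. ∎

Case 3) includes the graph of [1, Sec. IV-A], for which $\lambda_2$ is of order $n$.

### B. Sparse networks

Let all edges have weight $w=w_n$. We consider three families:

- **(R)** the nearest-neighbor ring;
- **(G)** $(q+1)$-regular graphs, with $q\ge2$ fixed and girth $\Gamma\gg(\log\log n)^2$;
- **(H)** the hypercube.

**Lemma 4.2.** *For $w\ge1$ and large $n$,*
$$\theta_{k_n}\le C\cdot\begin{cases}(w^{-1/4}+n^{-1})\log n&\text{for (R)},\\ (w^{-1/2}+\Gamma^{-1})(\log\log n)^2&\text{for (G)},\\ w^{-1/2}+(\log n)^{-1/2}&\text{for (H)}.\end{cases}$$

**Theorem 4.3.** *Each family inherits stability if and only if $w_n\gg w_n^*$, where*

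| Family | $w_n^*$ |
|---|---|
| (R) | $\log^4n$ |
| (G) | $(\log\log n)^4$ |
| (H) | $1$ |

*For (R) and (G), if $a^2\le w_n=o(w_n^*)$, then $\mathbb P(\text{unstable})\to1$ for every $a$-indefinite law.*

*Proof.* Sufficiency follows from Lemma 4.2 and Theorem 3.2. Necessity for (H) follows from Corollary 4.1.

Treat (R) as the case $q=1$, and write $L=w((q+1)I-A)$, where $A$ is the adjacency matrix. Fix a nonzero smooth real function $\chi$ supported in $(1/2,1)$. For large $R$ with $2R+1$ less than the girth, give the vertices at distance $m$ from a root the value
$$v(m)=(-1)^mq^{-m/2}\chi(m/R).$$
For $m\ge1$ there are $(q+1)q^{m-1}$ such vertices, and $(Av)(m)=v(m-1)+qv(m+1)$. Hence $(A+2\sqrt qI)v$ has the same form as $v$, with $\chi(m/R)$ replaced by $-\sqrt q$ times its second difference. It follows that
$$\|(A+2\sqrt qI)v\|\le CR^{-2}\|v\|.$$
Every ball of radius $R$ is therefore a $(C\sqrt w/R^2)$-trap of frequency $(1+\sqrt q)\sqrt w$.

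Put $\ell=(w_n^*)^{1/4}$. Suppose $w=O(\ell^4)$ along a subsequence. Take $R=\lfloor c\ell\rfloor$, with $c$ so small that a ball has at most $k_n$ vertices. By (6), $\theta_{k_n}$ does not tend to zero.

If $a^2\le w=o(\ell^4)$, choose $R$ with $\ell\gg R\gg w^{1/4}$. The balls of radius $R$ are then $o(1)$-traps. Balls of radius $2R$ have $o(\log n)$ vertices, so a greedy choice gives at least $n/\log n$ disjoint traps, each of size $o(\log n)$. For every fixed $\epsilon$, Theorem 3.4 applies once $n$ is large. ∎

*Remark.* For one fixed admissible law, Theorem 3.1 and Lemma 4.2 show that $w_n\ge Cw_n^*$ already gives stability with probability tending to one. By Corollary 4.1, no family has a smaller threshold than the hypercube. A ring with $w=\log^5n$ inherits stability although $\lambda_2=O(\log^5n/n^2)$.

## V. Conclusion

For power networks with unit inertias, we characterized the graphs that inherit the stability of the concentrated dynamics with overwhelming probability. They are the graphs on which no oscillation of unit bandwidth keeps a fixed share of its energy on $\log n$ nodes. Roughly, a set of that size is small enough to be badly damped by chance, so the graph must carry energy out of it before it grows. Large algebraic connectivity is neither necessary nor sufficient for this.

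Two questions remain open. Firstly, we have not characterized, for arbitrary graphs, stability with probability merely tending to one. Secondly, random inertias make the natural frequencies random, and our results do not evaluate $\theta_k$ in that case.

## Appendix

*Proof of Lemma 2.1.* Put $A_i=Be_ie_i^TB\succeq0$. Then $\sum_iA_i=B^2$, and $\|\sum_{i\in S}A_i\|\le\beta^2$ for $|S|\le k$. Let $X=\sum_i\varepsilon_iA_i$ with independent symmetric signs $\varepsilon_i$.

Consider vector-valued polynomials $f=\sum_Sf_S\prod_{i\in S}\varepsilon_i$ and $g$ of degree at most $k$, with norm given by $\|f\|_2^2=\mathbb E\|f\|^2=\sum_S\|f_S\|^2$. Then
$$\mathbb E\,g^*Xf=\sum_S\sum_{i\in S}g_S^*A_if_{S\setminus i}+\sum_S\sum_{i\in S}g_{S\setminus i}^*A_if_S.$$
By Cauchy–Schwarz, the first sum has modulus at most
$$\Big(\sum_Sg_S^*\sum_{i\in S}A_i\,g_S\Big)^{1/2}\Big(\sum_Sf_S^*B^2f_S\Big)^{1/2}\le\beta\|B\|\,\|g\|_2\|f\|_2.$$
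The second sum obeys the same bound. Taking $g=Xf$ gives $\|Xf\|_2\le2\beta\|B\|\|f\|_2$ whenever $\deg f<k$. Hence
$$\mathbb E\,\mathrm{tr}X^{2k}=\sum_l\|X^ke_l\|_2^2\le n(2\beta\|B\|)^{2k}.$$

A centered variable in $[-1,1]$ is a conditional expectation of a symmetric sign. By Jensen's inequality, the same moment bound holds with $\mathrm{Re}\,\xi_i$ or $\mathrm{Im}\,\xi_i$ in place of $\varepsilon_i$. Apply Markov's inequality to each part at level $t/2$. ∎

*Proof of Lemma 2.2.* The Takagi factorization gives a unit vector $u$ with $Ku=\|K\|\bar u$. Put $z_i=-u_i/(\bar u_i\|K\|)$, with any phase when $u_i=0$. Then $\mathrm{diag}\{z_i\}Ku=-u$. ∎

*Proof of Lemma 2.3.* Let $\zeta_1,\dots,\zeta_k$ be independent and uniform on the disc of radius $\epsilon$. Write $z+\zeta=x+jy$ with $x,y$ real.

Put $\Lambda=\rho/(4\epsilon)\ge3$. Independently of $\zeta$, draw $Z$ from the harmonic measure, seen from $j$, of the upper half-disc of radius $\Lambda$. For $t$ in the closed half-disc, $\|x+ty\|_\infty\le2\epsilon+\rho/2<\rho$.

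Superharmonicity in each coordinate, and then in $t$, gives
$$\Psi(z)\ge\mathbb E\Psi(x+jy)\ge\mathbb E\Psi(x+Zy)\ge\mathbb E\big[\Psi(x+Zy)1_{Z\in\mathbb R}\big].$$
Let $\kappa_z$ be the law of $x+Zy$ restricted to $\{Z\in\mathbb R\}$. Its mass is at least $1-4/(\pi\Lambda)\ge1-6\epsilon/\rho$.

Given a real $Z$, the coordinates of $x+Zy$ are independent. Each has a shifted semicircle law of radius $\epsilon\sqrt{1+Z^2}$, whose density is at most $1/\epsilon$. ∎

*Proof of Lemma 3.3.* Write $s=s_S$ and $\omega'=\sqrt{\omega^2-1}\ge\sqrt3$. For $d\in\mathcal D$ and a unit vector $x$,
$$\mathrm{Im}\,x^*(s^2I+sD+L)x=\omega'(2+2\rho+x^*Dx)\ge2\rho\omega'.$$
Since $|s|\le2\omega'$, this proves 1).

*A complex perturbation.* Let $v$ be the vector of the trap. Then
$$T_{\tilde d}^{-1}(s)v=\beta v+y,\qquad s\beta=\rho(\rho+2j\omega')+2\rho s,\qquad y=(L-\omega^2I)v/s.$$
Here $|\beta|\le4\rho$, and $\|y\|\le\rho/2$ because $|s|\ge\omega$. Multiplying by $v^TT_{\tilde d}(s)$ gives $1\le4\rho\|K(\tilde d)\|+1/2$.

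By Lemma 2.2, there is $z$ with $\|z\|_\infty\le8\rho$ such that $\mathrm{diag}\{z_i\}K(\tilde d)$ has norm one and eigenvalue $-1$. This $z$ does not depend on $d$.

Let $d$ be as in 2). By Elsner's bound, $\mathrm{diag}\{z_i\}K(d)$ has an eigenvalue within $3/8$ of $-1$. By (2), $s$ is an eigenvalue of $\mathcal A_{d+\xi_0z}$ for some $|\xi_0|\le2$.

*A function that is small at this perturbation.* Let $\zeta\in\mathbb C^S$ with $\|\zeta\|_\infty<40\rho$. Let $\lambda$ be an eigenvalue of $\mathcal A_{d+\zeta}$ with $|\mathrm{Im}\,\lambda|\ge1/2$. Take a unit null vector $x$ of $T_{d+\zeta}^{-1}(\lambda)$, and put $\delta=\sum_i(d_i+\zeta_i)|x_i|^2$ and $m=x^*Lx/|\lambda|^2$. Then
$$(1+m)\,\mathrm{Re}\,\lambda=-\mathrm{Re}\,\delta\le2+40\rho,\qquad |1-m|\,|\mathrm{Im}\,\lambda|=|\mathrm{Im}\,\delta|\le40\rho.$$
So $m\ge1-80\rho$ and $\mathrm{Re}\,\lambda\le1+80\rho$.

Eigenvalues with $|\mathrm{Im}\,\lambda|<1/2$ are at distance more than one from $c=2+j\omega'$. Therefore
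$$\Psi(\zeta)=\log\frac{\mathrm{dist}(c,\mathrm{spec}\,\mathcal A_{d+\zeta})}{1-80\rho}\ge0.$$
Vesentini's theorem, applied to $(cI-\mathcal A_{d+\zeta})^{-1}$, shows that $\Psi$ is plurisuperharmonic. Since $|c-s|<1$, we have $\Psi(\xi_0z)\le160\rho$. On the other hand, $\Psi(\zeta)\ge\log2$ whenever $\alpha(d+\zeta)\le0$.

*Real perturbations.* The disc $|\xi|<1/96$ lies in the disc $|\xi-\xi_0|<3$, on which $\Psi(\xi z)$ is nonnegative and superharmonic. Its mean over the smaller disc is thus at most $288^2\cdot160\rho$.

On the smaller disc, $\|\xi z\|_\infty\le\rho/12$. Average over it the measures $\kappa_{\xi z}$ of Lemma 2.3, taken with $\epsilon=\rho/12$. The result has mass at least $1/2$. Let $\kappa$ be its normalization.

Then $\kappa$ does not depend on $d$, has density at most $2(12/\rho)^{|S|}$, and satisfies $\int\Psi\,d\kappa\le288^2\cdot320\rho$. Markov's inequality gives 2). ∎

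*Proof of Lemma 4.2.* Let $|S|\le k=k_n$.

**(R)** The frequencies are $2\sqrt w\sin(\pi l/n)$ for $0\le l<n$. At most $C(nw^{-1/4}+1)$ of them lie in a unit interval. The diagonal of $P_\omega$ is constant, so
$$\|(P_\omega)_{SS}\|\le\mathrm{tr}(P_\omega)_{SS}\le Ck(w^{-1/4}+n^{-1}).$$

**(G)** Put $r=\lfloor\min\{\sqrt w,\Gamma/3\}\rfloor$. The matrix $P_\omega$ is a spectral projector of $A$ onto an interval of length at most $C/r$ inside $[-q-1,q+1]$.

There is a polynomial $p$ of degree at most $r$ that is at least one on this interval, is nonnegative on $[-q-1,q+1]$, and has integral at most $C/r$ there. To construct it, substitute $\lambda=2(q+1)\cos\vartheta$ and add boundedly many translates of the Fejér kernel, symmetrized in $\vartheta$ and multiplied by $C/r$. Then $P_\omega\preceq p(A)$.

On the infinite tree, the entry of $(\lambda I-A)^{-1}$ at distance $m$ is $\zeta^{m+1}/(1-\zeta^2)$, where $\lambda=\zeta^{-1}+q\zeta$ and $|\zeta|<q^{-1/2}$. By Stieltjes inversion, the corresponding spectral density has modulus at most $q^{-m/2}$. Since $\Gamma>2r$, the entries of $p(A)$ agree with those on the tree. Thus
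$$|p(A)_{xy}|\le Cr^{-1}q^{-\mathrm{dist}(x,y)/2}.$$
Let $A_m$ be the 0–1 matrix of pairs at distance $m$, and put $m_0=\lceil2\log_qk\rceil$. It follows that
$$\theta(S)\le\frac Cr\Big(1+\sum_{m\le m_0}q^{-m/2}\|(A_m)_{SS}\|\Big).\tag{8}$$

On the tree, $\|A_m\|\le(m+1)q^{m/2}$ (cf. [15]). To see this, fix an end and apply Schur's test with weight $q^{-\mathrm{depth}/2}$. At most $q^{m-i}$ vertices are reached by $i$ steps toward the end followed by $m-i$ steps away from it, and their weight ratio is $q^{i-m/2}$.

Put $\ell=\lceil\log k\rceil$. For large $n$ we have $\Gamma>2\ell m_0+1$, so for $m\le m_0$ the diagonal entries of $A_m^{2\ell}$ also agree with those on the tree. By convexity of $t^{2\ell}$,
$$\|(A_m)_{SS}\|^{2\ell}\le\sum_{x\in S}(A_m^{2\ell})_{xx}\le k\big((m+1)q^{m/2}\big)^{2\ell}.$$
Since $k^{1/(2\ell)}\le2$, (8) gives $\theta(S)\le Cm_0^2/r$, as required.

**(H)** Let $n=2^m$, so that $|S|\le m$, and put $\Lambda=\min\{\sqrt{w/8},\sqrt m/2\}$. The matrix $P_\omega$ is a spectral projector of $A/\sqrt m$ onto an interval of length at most $\sqrt{8/w}\le1/\Lambda$.

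The function $x\mapsto\Lambda^{-1}\int_{-\Lambda}^\Lambda(1-|\tau|/\Lambda)e^{j\tau x}d\tau$ is nonnegative, and it is at least $1/2$ for $|x|\le1/\Lambda$. Hence
$$\theta(S)\le\frac4\Lambda\int_0^\Lambda\big\|(e^{j\tau A/\sqrt m})_{SS}\big\|\,d\tau.$$
With $t=\tau/\sqrt m\le1/2$, an entry of $e^{jtA}$ at distance $i$ has modulus
$$\cos^mt\,\tan^it\le e^{-\tau^2/2}(2\tau/\sqrt m)^i.$$
Two distinct vertices have at most two common neighbors. The row sums of $(A_{SS})^2$ are therefore at most $3m$, and $\|A_{SS}\|\le\sqrt{3m}$.

Separating the distances $0$, $1$ and at least $2$ bounds the integrand by $e^{-\tau^2/2}(1+2\sqrt3\,\tau+4\tau^2)$. So $\theta(S)\le C/\Lambda$. ∎
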